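# Lower bounds on variable-branching trees for all formulations of the Boolean quadric and cut polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of branch-and-cut depends heavily on the formulation to which it is applied. We show that, for zero–one quadratic programming and max-cut, no small formulation keeps the search tree small. The formulation may be any mixed-integer linear program that depends only on the order $n$ of the problem and has at most $r$ inequalities and $r$ integer variables. Branching is on those integer variables. For every such formulation and every $k$, there is an objective for which any tree with $S$ leaves, and with at most $k$ rounds of split cuts on each root-to-leaf path, satisfies $(k+1+\log S)\log r=\Omega(n)$. Thus polynomial-size formulations need $2^{\Omega(n/\log n)}$ leaves, even with $o(n/\log n)$ rounds. For trees without rounds of cuts, we prove $(1+\log S)\log r\ge n^{\Omega(1)}$ in two further settings: when an unweighted maximum cut need only be bounded within a factor of $2-\varepsilon$, and when an exact bound is required but the formulation may be semidefinite. No complexity assumption is used.

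*Keywords:* Zero–one quadratic programming; Max-cut problem; Extended formulations; Branch-and-cut

## 1. Introduction

When branch-and-cut performs badly on a problem, the usual remedy is to change the model. One adds variables and constraints, perhaps declares some of the new variables to be integer, and derives cutting planes in the larger space. Letchford and Sørensen [1] give a good illustration. They build a polynomial-size system for the *Boolean quadric* polytope, with artificial variables, whose $\{0,\frac12\}$-cuts include exponentially many facet-defining inequalities. They transfer the construction to the *cut* polytope, and ask whether it can be useful within branch-and-cut.

In this paper, we ask how much any reformulation of this kind can achieve. The known lower bounds leave this open. Those on tree size concern one fixed formulation. Those that hold for all formulations concern the size of a single relaxation, or the number of integer variables. To our knowledge, it was not known whether some compact formulation of max-cut admits a polynomial-size branch-and-bound tree for every objective.

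We prove that there is no such formulation. Consider any formulation of size $r$ that depends only on $n$, and trees with $S$ leaves that branch on its integer variables. In each of the following settings, some objective forces the stated inequality.

- If the formulation is linear, and each root-to-leaf path uses at most $k$ rounds of split cuts, then $(k+1+\log S)\log r=\Omega(n)$ (Theorem 1).
- If the formulation is linear and no cuts are added, then $(1+\log S)\log r\ge n^{c(\varepsilon)}$ for large $n$, even if the tree only has to bound the maximum cut of an unweighted graph within a factor of $2-\varepsilon$ (Theorem 2).
- If the formulation is semidefinite and no cuts are added, then $(1+\log S)\log r=\Omega(n^{1/49})$ (Theorem 3).

For polynomial $r$, the first bound is best possible up to a factor of $\log n$ in both $k$ and $\log S$. Indeed, $2^n$ leaves suffice for the standard formulation, and so do $n$ rounds of cuts.

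The proofs have two parts. First, however the trees are chosen, one fixed relaxation lies inside a leaf for many objectives, and still contains many feasible solutions. Second, there are families of objectives that remain hard after *any* such restriction.

Section 2 reviews the literature. Section 3 defines the model and carries out the first part. Section 4 treats linear formulations with split cuts, and Section 5 treats approximation and semidefinite formulations. Section 6 contains concluding remarks.

Throughout, logarithms are to base 2, and $[q]$ denotes $\{1,\dots,q\}$. The *density* of a subset of a finite set is the fraction of the elements that it contains. Expectations are over uniform distributions unless stated otherwise. For $z\in\{0,1\}^m$ and $J\subseteq[m]$, we write $|z|=\sum_i z_i$ and $\chi_J(z)=\prod_{i\in J}(2z_i-1)$.

## 2. Literature review

We recall the polytopes in Section 2.1 and split cuts in Section 2.2. Sections 2.3 and 2.4 cover the two existing kinds of lower bound.

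### 2.1. The polytopes

The Boolean quadric polytope $\mathrm{BQP}_n$ is the convex hull of the vectors $(x,y)$ with $x\in\{0,1\}^n$ and $y_{ij}=x_ix_j$ for $i<j$ [2]. Its standard formulation, due to Fortet [3], has binary $x$ and the constraints
$$y_{ij}\ge0,\qquad y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad x_i+x_j-y_{ij}\le1. \tag{1}$$
The cut polytope $\mathrm{CUT}_n$ is the convex hull of the incidence vectors of the cuts of the complete graph on $n$ nodes [4]. The *covariance map* is a linear bijection from $\mathrm{BQP}_n$ to $\mathrm{CUT}_{n+1}$ (see [5]). We work with $\mathrm{BQP}_n$, and all results carry over to $\mathrm{CUT}_{n+1}$ under this map.

### 2.2. Split cuts

Let $P$ be a convex set in a space where some variables are declared integer. Call an affine function $c$ *integral* if it involves only those variables, and has integer coefficients and an integer constant term. The *split closure* of $P$ is
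$$P^{(1)}=\bigcap_{c\text{ integral}}\operatorname{conv}\{u\in P: c(u)\le0\text{ or }c(u)\ge1\}$$
(Cook, Kannan and Schrijver [6]). We set $P^{(0)}=P$ and $P^{(j+1)}=(P^{(j)})^{(1)}$.

Split cuts include Chvátal–Gomory cuts, and hence the $\{0,\frac12\}$-cuts of [7]. They also include Gomory mixed-integer cuts and lift-and-project cuts. For a program with $n$ binary variables, $n$ rounds of lift-and-project cuts give the convex hull [8]. Bodur, Dash and Günlük [9] showed that split cuts can be stronger when derived in an extended space.

### 2.3. Lower bounds for a fixed formulation

Exponential lower bounds for variable branching go back to Jeroslow [10] and Chvátal [11]. Dash [12] obtained such bounds for branch-and-cut, and general disjunctions are treated in [13–15]. In each case, the formulation is chosen by the person proving the bound.

### 2.4. Lower bounds for all formulations

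Fiorini et al. [16] proved that every linear extended formulation of $\mathrm{BQP}_n$ has exponential size (see also [17]). Chan et al. [18] and Kothari, Meka and Raghavendra [19] showed that small linear programs cannot approximate max-cut within a factor of $2-\varepsilon$. Lee, Raghavendra and Steurer [20] treated semidefinite formulations, and Kothari and Lin [21] have recently obtained exponential bounds for semidefinite relaxations of constraint satisfaction problems. None of these results involves branching.

Cevallos, Weltge and Zenklusen [22] showed that a compact mixed-integer formulation of $\mathrm{CUT}_n$ needs $\Omega(n/\log n)$ integer variables (see also [23]). This does not bound the size of a tree, since a small tree can use many variables, and can use different ones for different objectives.

We will need three known results. The first is the Sherali–Adams gap for max-cut.

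**Proposition 1** (Charikar, Makarychev and Makarychev [24])**.** *For every $\varepsilon>0$ there is $\mu\in(0,\frac12]$ such that, for all large $m_0$, some graph on $m_0$ nodes has the following properties. No cut contains more than a fraction $\frac12+\varepsilon$ of the edges. There are distributions on the 0–1 assignments to the sets of at most $m_0^{\mu}$ nodes, consistent under taking marginals, for which the average probability that an edge is cut is at least $1-\varepsilon$.*

The *psd rank* of a nonnegative matrix $M$ is the least $\rho$ such that $M_{ij}=\operatorname{tr}(Y_iZ_j)$ for positive semidefinite matrices $Y_i,Z_j$ of order $\rho$. It is subadditive. The next result is the factorisation theorem (see [25]).

**Proposition 2.** *Let $P$ be defined by linear equations and a linear matrix inequality of order $\rho$. Given finitely many affine functions $g_i$ that are nonnegative on $P$, and finitely many points $u_j\in P$, the matrix $(g_i(u_j))$ has psd rank at most $\rho+1$.*

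For odd $\ell\ge3$, define $f_\ell:\{0,1\}^\ell\to[0,\frac14]$ by $f_\ell(z)=\big((|z|-\ell/2)^2-\frac14\big)/\ell^2$.

**Proposition 3** (Lee, Raghavendra and Steurer [20, Theorems 3.1 and 5.3])**.** *There is a constant $c_0>0$ such that, for each odd $\ell\ge3$, there is $D:\{0,1\}^\ell\to\mathbb R$ with $|D|\le\ell^{3/2}$, $\mathbb E[Df_\ell]=-1/(4\ell^2)$ and the following property. Let $b\ge2\ell$ and $\varepsilon\in(0,1]$. Let $M(T,\xi)\in[0,1]$ be a nonzero matrix, indexed by the $\ell$-subsets $T\subseteq[b]$ and the vectors $\xi\in\{0,1\}^b$, with average entry $\bar M$. If*
$$\frac{\operatorname{rank}_{\rm psd}(M)^2}{\bar M}\le\Big(\frac{c_0\,\varepsilon\, b}{\ell^{9/2}\log b}\Big)^{\ell/2}\Big(\frac{\varepsilon}{\ell^{3/2}}\Big)^3,$$
*then $\mathbb E[D(\xi_T)M(T,\xi)]\ge-\varepsilon$.*

## 3. Formulations and trees

In this section, we define the model and show that many objectives must share a leaf.

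### 3.1. The model

**Definition 1.** A *formulation* of $\mathrm{BQP}_n$ consists of a convex set $Q\subseteq\mathbb R^p$, a choice of integer variables among $u_1,\dots,u_p$, and an affine map $\pi$ to $(x,y)$-space. For each $x\in\{0,1\}^n$ there must be a point $v(x)\in Q$, integral in the integer variables, that $\pi$ maps to the corresponding vertex of $\mathrm{BQP}_n$.

The formulation is *linear of size $r$* if it has at most $r$ integer variables and $Q$ is defined by linear equations and at most $r$ linear inequalities. It is *semidefinite of size $r$* if the inequalities are replaced by a linear matrix inequality of order $r$. We always take $r\ge2$.

The numbers of equations and continuous variables are unrestricted, as are the coefficients. The additional variables may encode arbitrary functions of $x$. A quadratic function $g$ on $\{0,1\}^n$ is an affine function of $(x,y)$, and hence of $u$. We denote that affine function by $g$ as well, so that $g(v(x))=g(x)$.

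**Definition 2.** A *tree* is a rooted binary tree in which each inner node branches on a disjunction $u_j\le t$ or $u_j\ge t+1$, where $u_j$ is an integer variable and $t\in\mathbb Z$. A *box* is a set defined by bounds on the integer variables. The box of a node is defined by the bounds on the path to it. The tree *proves $g\ge0$ with $k$ rounds* if $g$ is nonnegative on $(Q\cap Z)^{(k)}$ for the box $Z$ of every leaf. When $k=0$, we simply say that it *proves* $g\ge0$.

The split closure is monotone, so $(P\cap Z)^{(1)}\subseteq P^{(1)}\cap Z$. Postponing cuts to the leaves can therefore only strengthen them. Hence Definition 2 covers any run of branch-and-cut that adds at most $k$ rounds of split cuts along each root-to-leaf path. A round may contain any number of cuts, and the optimal value may be known in advance.

In particular, the systems of [1], together with all of their $\{0,\frac12\}$-cuts, are covered with $k=1$. The lift-and-project relaxation of [26], which implies the odd bicycle wheel and $(2p+1,2)$-circulant inequalities, has polynomial size and is covered with $k=0$.

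The following example shows that branching can be exponentially more powerful than adding variables.

**Example.** Consider the inequalities $\sum_{i\in C}x_i-\sum_{\{i,j\}\subseteq C}y_{ij}\le1$ for $C\subseteq[n]$. The slack is positive when $x$ has no ones in $C$, and zero when it has exactly one. By the argument of [16,17], any linear formulation that implies them all has exponential size. Yet each has a proof from (1) with $|C|+1$ leaves. Branch on the variables in $C$ until one of them, say $x_i$, equals 1. Then (1) gives $y_{ij}=x_j$ for all $j\neq i$, and the inequality follows.

### 3.2. Many objectives share a leaf

The next lemma is in the spirit of the product method of Impagliazzo and Williams [27] for communication protocols with an NP oracle (see also [28]).

**Lemma 1.** *Consider a formulation of size $r$, a nonempty set $X\subseteq\{0,1\}^n$, and a nonempty finite family of trees $(T_a)_{a\in\Lambda}$, each with at most $S$ leaves. There are sets $A\subseteq\Lambda$ and $B\subseteq X$, each of density at least $r^{-6\log S}$, and a box $Z\supseteq v(B)$, such that every tree $T_a$ with $a\in A$ has a leaf whose box contains $Z$.*

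**Proof.** Start with $A=\Lambda$ and $B=X$. Call a leaf *live* if its box meets $v(B)$. We describe a step that keeps at least a fraction $1/(4r)$ of both $A$ and $B$. In each remaining tree that had $L\ge2$ live leaves, it leaves at most $2L/3$.

For each integer variable $u_j$, let $\lambda_j$ be the least integer such that $B_j^-=\{x\in B:v_j(x)\le\lambda_j\}$ has density at least $1/(4r)$ in $B$. Likewise, let $\lambda'_j$ be the greatest integer such that $B_j^+=\{x\in B:v_j(x)\ge\lambda'_j\}$ has density at least $1/(4r)$. The set
$$B_0=\{x\in B:\lambda_j\le v_j(x)\le\lambda'_j\text{ for all }j\}$$
has density at least $1-2r/(4r)=\frac12$ in $B$.

Suppose that $T_a$ has $L\ge2$ live leaves. Descend from the root, always to a child with the most live leaves below it, until at most $2L/3$ remain. This gives a node with between $L/3$ and $2L/3$ live leaves below it. Let $Z_a$ be its box.

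If $v(B_0)\subseteq Z_a$, assign $B_0$ to $a$. Replacing $B$ by $B_0$ kills every leaf that is not below the node. Otherwise, a point of $v(B_0)$ violates a bound of $Z_a$. If that bound is $u_j\ge t$, then $t>\lambda_j$, so $Z_a$ misses $v(B_j^-)$. Assign $B_j^-$ to $a$, and use $B_j^+$ in the case of an upper bound. Replacing $B$ by the assigned set kills every leaf below the node. In all cases at most $2L/3$ live leaves remain.

Assign $B_0$ to the trees with one live leaf. There are at most $2r+1\le4r$ possible sets. Replace $B$ by the one assigned most often, and replace $A$ by the indices to which it was assigned.

After $\lfloor\log_{3/2}S\rfloor\le2\log S$ steps, each remaining tree has just one live leaf, whose box therefore contains $v(B)$. Take $Z$ to be the smallest box containing $v(B)$. The density bound follows from $4r\le r^3$. □

The point is that $P=Q\cap Z$ does not depend on $a$. It is described by the constraints of $Q$ and at most $2r$ bounds.

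## 4. Linear formulations with split cuts

Our hard objectives are squares of linear functions with large coefficients. Section 4.1 shows that a very thin slab of the cube can determine every polynomial of small linear degree. Section 4.2 transfers this property to arbitrary additional variables, and Section 4.3 uses it to construct a point that survives the cuts.

### 4.1. Polynomials on a thin slab

Let $\mathcal P_e$ be the space of real functions on $\{0,1\}^m$ of degree at most $e$, with $\mathcal P_{-1}=\{0\}$. We use the inner product $\mathbb E[f\bar g]$, for which the $\chi_J$ are orthonormal. The *level* of $\chi_J$ is $|J|$.

Put $\alpha=1/30$ and $\kappa=\frac13\sin^2(\alpha/8)$. For a constant $\gamma>0$, put
$$d=\lfloor\gamma m\rfloor,\qquad W=2^d,\qquad \Delta=\dim\mathcal P_d .$$
Since $\Delta\le(e/\gamma)^{\gamma m}$, we can fix $\gamma\le\min\{\kappa^2,1/80\}$ so small that, as $m\to\infty$,
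$$\Delta\,(2mW)^2e^{d-\kappa m/2}\to0\qquad\text{and}\qquad m\sqrt\Delta\,e^{-m/800}\to0. \tag{2}$$
In the rest of Section 4, $m$ is sufficiently large.

**Lemma 2.** *There are integers $w_1,\dots,w_m\in[W,2W)$ such that $\sum_j\sin^2(\theta w_j/2)\ge\kappa m$ for all $\theta\in[\alpha/W,\pi]$.*

**Proof.** Choose the $w_j$ independently and uniformly. For $\alpha/W\le\theta\le2\pi/W$, pairing values that differ by $W/2$ gives $|\mathbb E e^{i\theta w_j}|\le\cos(\theta W/4)\le\cos(\alpha/4)$. For $2\pi/W\le\theta\le\pi$, summing the geometric series gives $|\mathbb E e^{i\theta w_j}|\le\pi/(W\theta)\le\frac12$. In both cases $\mathbb E\sin^2(\theta w_j/2)\ge3\kappa$.

By Hoeffding's inequality, for fixed $\theta$ the sum is below $2\kappa m$ with probability at most $e^{-2\kappa^2m}$. Since $\gamma\le\kappa^2$, some choice makes it at least $2\kappa m$ at every point of a grid with spacing $\kappa/W$. The derivative of the sum has absolute value at most $mW$, and the result follows. □

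Fix these weights, let $s_0=\lceil\frac12\sum_jw_j\rceil$, and define the slab
$$N=\{z\in\{0,1\}^m:s_0\le w^Tz\le s_0+d\}.$$
Its width is $d$, whereas the weights are about $2^d$.

**Proposition 4.** *The only function in $\mathcal P_d$ that vanishes on $N$ is zero.*

**Proof.** Let $h(z)=w^Tz-s$, where $s\in\{s_0,\dots,s_0+d\}$, and let $0\le e\le d$. We show that every $G_0\in\mathcal P_e$ that vanishes on $\{h=0\}$ has the form $hG_1$ with $G_1\in\mathcal P_{e-1}$. The quotient $G_1$ vanishes wherever $G_0=0$ and $h\ne0$. Applying this to the $d+1$ values of $s$ in turn proves the proposition.

On the set $\{h\ne0\}$, let $G_1\in\mathcal P_{e-1}$ be a least-squares approximation to $G_0/h$. Put $\psi=G_0/h-G_1$ on that set, and $\psi=0$ elsewhere. Then
$$\psi\perp\mathcal P_{e-1},\qquad G:=h\psi=G_0-hG_1\in\mathcal P_e .$$
We must show that $\psi=0$. Suppose not, and scale so that $\|\psi\|=1$. Write
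$$h=\tfrac12\sum_jw_j\chi_{\{j\}}+t,\qquad |t|\le m.$$
Then $\|G\|\le2mW$. The Fourier coefficients of $G$ therefore have absolute values summing to at most $2mW\sqrt\Delta$, and this also bounds $\max|G|$. All $o(1)$ terms below are uniform in $s$, $e$ and $G_0$.

*Step 1: the function $F(\theta)=\mathbb E[\psi^2\cos\theta h]$ is $o(1)$ on $[\alpha/W,\pi]$.* For $\theta$ in this interval and $|J|\le2d$, Lemma 2 gives
$$|\mathbb E[\chi_Je^{i\theta h}]|\le\prod_{j\notin J}|\cos(\theta w_j/2)|\le e^{d-\kappa m/2}.$$
By (2), $F''(\theta)=-\mathbb E[G^2\cos\theta h]$ is $o(1)$ there. As $h$ is integer-valued, $F'(\pi)=0$, so $F=F(\pi)+o(1)$ on the interval. Moreover, $|F|\le1$ everywhere, and $\int_0^\pi F=0$ because $\psi$ vanishes where $h=0$. Hence $F(\pi)=o(1)$.

*Step 2: most of $\psi$ lies on low levels.* Let $\Pi$ be the projection onto the levels above $m/16$, and let $0\le\theta\le3\alpha/W$. The squared moduli of the Fourier coefficients of $e^{i\theta h}$ form the distribution of a random set that contains each $j$ independently, with probability $\sin^2(\theta w_j/2)\le1/100$. By Hoeffding's inequality, the part of $e^{i\theta h}$ above level $m/20$ has norm at most $e^{-m/800}$. Since $G$ has degree at most $m/80$,
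$$\|\Pi(Ge^{i\theta h})\|\le2mW\sqrt\Delta\,e^{-m/800}.$$
Now $\psi e^{i\theta h}-\psi=i\int_0^\theta Ge^{i\varphi h}\,d\varphi$, so (2) gives $\|\Pi(\psi e^{i\theta h})-\Pi\psi\|=o(1)$.

Consider the four unit vectors $\psi e^{ij\alpha h/W}$, for $j=0,1,2,3$. By Step 1, their pairwise inner products have real part $o(1)$. Their average thus has squared norm $\frac14+o(1)$, and its projection is within $o(1)$ of $\Pi\psi$. Therefore
$$\|\Pi\psi\|^2\le\tfrac14+o(1). \tag{3}$$

*Step 3: a commutator estimate.* We use a weighted form of the raising and lowering operators of the Boolean lattice [29]. Define
$$L^+\chi_J=\tfrac12\sum_{j\notin J}w_j\chi_{J\cup\{j\}},\qquad L^-\chi_J=\tfrac12\sum_{j\in J}w_j\chi_{J\setminus\{j\}}.$$
These operators are adjoint, and multiplication by $h$ is $L^++L^-+t$. With $\Gamma=\frac14\sum_jw_j^2\ge mW^2/4$, direct calculation gives
$$(L^-L^+-L^+L^-)\chi_J=\Big(\Gamma-\tfrac12\sum_{j\in J}w_j^2\Big)\chi_J .$$
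This eigenvalue is at least $\Gamma/2$ when $|J|\le m/16$, and is always at least $-\Gamma$. By (3),
$$\|L^+\psi\|^2-\|L^-\psi\|^2\ge\big(\tfrac18-o(1)\big)\Gamma. \tag{4}$$

On the other hand, the left-hand side of (4) equals $\langle(L^+-L^-)\psi,\,G\rangle$, as one sees by substituting $G=(L^++L^-+t)\psi$. Since $\psi\perp\mathcal P_{e-1}$, the function $L^+\psi$ is orthogonal to $\mathcal P_e$. Let $\phi$ and $\psi_e$ be the projections of $L^-\psi$ and $\psi$ onto $\mathcal P_e$. Then $G=\phi+t\psi_e$, and the inner product equals
$$-\|\phi\|^2-t\langle\phi,\psi_e\rangle\le t^2/4\le m^2/4.$$
This contradicts (4). □

### 4.2. The objectives

Put $\beta=\gamma/4$, $\delta=\beta^2/2$ and $q=\lceil2^{11/\gamma}\rceil$. Let $n\ge qm$, and name $qm$ of the variables $x_{j,\sigma}$, for $j\in[m]$ and $\sigma\in[q]$. We identify a string $x\in X=[q]^m$ with the 0–1 vector whose ones are the variables $x_{j,\sigma}$ with $\sigma=x_j$. For $a\in X$, define
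$$g_a(x)=\Big(\sum_{j=1}^mw_j(1-x_{j,a_j})-s_0\Big)^2 .$$
This is a nonnegative quadratic function whose coefficients are integers with $\mathcal O(n)$ bits.

For $a,x\in X$, let $z(a,x)\in\{0,1\}^m$ indicate the positions where $a$ and $x$ differ. Then $g_a(x)=(w^Tz(a,x)-s_0)^2$. Consequently,
$$g_a(x)\le m^2\ \text{ if }z(a,x)\in N,\qquad g_a(x)\ge(mW/4)^2\ \text{ if }|z(a,x)|\le\beta m. \tag{5}$$

The next proof multiplies two low-rank matrices entrywise to obtain a triangular one. This device is familiar from work on minrank [30]. Equality comparisons are used to pass from degree to rank in [31].

**Lemma 3.** *Let $A,B\subseteq X$ have density at least $2^{-\delta m}$. Let $\mathcal U$ be a space of real functions on $B$ of dimension at most $2^m$, and let $s_1,\dots,s_\rho$ be real functions on $B$, where $\rho\le2^m$. Then there are $a\in A$ and $x^*\in B$, with $|z(a,x^*)|\le\beta m$, that have the following property. For every $i\in[\rho]$ and every $G\in\mathcal U$ with $G(x^*)\ne0$, some $x\in B$ satisfies*
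$$z(a,x)\in N,\qquad s_i(x)\ge s_i(x^*),\qquad G(x)\ne0.$$

**Proof.** By the bounded differences inequality [32], any two subsets of $X$ of density greater than $e^{-\beta^2m/2}$ contain points at Hamming distance at most $\beta m$. We can therefore greedily select at least $2^{-\delta m-1}q^m\ge2^{-m}q^m$ such pairs $(a,x^*)\in A\times B$, with all the $a$ distinct and all the $x^*$ distinct.

Classify the pairs by the set $I$ of positions where $a$ and $x^*$ differ, and by their entries on $I$. There are at most $2^mq^{2\beta m}$ classes. So some class $\mathcal F$ has
$$|\mathcal F|\ge2^{-2m}q^{(1-\gamma/2)m}.$$
Let $z^*$ be the incidence vector of its set $I$. By (5), $z^*\notin N$. If $(a,x^*)$ and $(a',x')$ are different pairs in $\mathcal F$, then $x'$ differs from $a$ somewhere outside $I$, so $z(a,x')\ne z^*$.

By Proposition 4, evaluation at $z^*$ is, on $\mathcal P_d$, a linear combination of evaluations at points of $N$. Thus there is a function orthogonal to $\mathcal P_d$ that is supported on $N\cup\{z^*\}$ and is nonzero at $z^*$. Multiplying it by $\chi_{[m]}$ gives a function $f$ with the same support and degree at most $m-d-1$. For each $a$, the map $x\mapsto f(z(a,x))$ is then a sum of functions of at most $m-d-1$ positions of $x$. All these maps lie in one space of dimension at most $2^mq^{(1-\gamma)m}$.

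Fix $i$, and consider the pairs in $\mathcal F$ for which the required property fails at $i$. For each of them choose a function $G$ that witnesses the failure, and form
$$x\mapsto G(x)\,f(z(a,x)).$$
This function is nonzero at $x^*$. It vanishes at $x'$ for every other pair $(a',x')\in\mathcal F$ with $s_i(x')\ge s_i(x^*)$. Indeed, either $z(a,x')\notin N$ and the second factor is zero, or $z(a,x')\in N$ and the first is. Ordering the pairs by $s_i(x^*)$ shows that these functions are linearly independent. So there are at most $2^{2m}q^{(1-\gamma)m}$ of them.

Summing over $i$, at most $2^{3m}q^{(1-\gamma)m}$ pairs fail. This is less than $|\mathcal F|$, because $q^{\gamma/2}>2^5$. □

### 4.3. A point that survives the cuts

**Lemma 4.** *Let $A,B\subseteq X$ have density at least $2^{-\delta m}$. Let $P\supseteq v(B)$ be a polyhedron in the space of a formulation, defined by equations and $\rho\ge1$ inequalities. If $(4\rho+4)^{k+1}\le2^{\delta m}$, then some $g_a$ with $a\in A$ is negative at a point of $P^{(k)}$.*

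**Proof.** Write the inequalities as $s_1,\dots,s_\rho\ge0$. We regard an affine function $c$ also as the function $x\mapsto c(v(x))$ on $B$. Let $\mathcal V$ be the span of $1,s_1,\dots,s_\rho$, and let $\mathcal U$ be spanned by the products of $k+1$ members of $\mathcal V$. Its dimension is at most $(\rho+1)^{k+1}\le2^m$. Choose $a$ and $x^*$ by Lemma 3, and put
$$v^*=v(x^*),\qquad Y_0=\{x\in B:z(a,x)\in N\}.$$

We first deal with the lineality space $L$ of $P$. If an integral function $c$ is not constant along $L$, its disjunction removes nothing from a convex set that is invariant under translation by $L$. By induction, every $P^{(j)}$ is invariant under $L$, and only functions $c$ that are constant along $L$ matter. These belong to $\mathcal V$. We work modulo $L$, where $P$ has dimension at most $\rho$.

Call $Y\subseteq Y_0$ *admissible of degree $\ell$* if there is a product $H$ of at most $\ell$ members of $\mathcal V$ that equals 1 on $Y\cup\{x^*\}$ and 0 on $Y_0\setminus Y$. The set $Y_0$ is admissible of degree 0. Let $K_Y=\operatorname{conv}v(Y)$ and $\varepsilon_j=(4\rho+4)^{-(j+1)}$.

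*Claim.* For $0\le j\le k$ and every admissible $Y$ of degree $k-j$, there is $p\in K_Y$ such that $p+\varepsilon_j(p-v^*)\in P^{(j)}$.

For $j=0$, apply Lemma 3 with $G=H$. For each $i$ it gives $x^i\in Y$ with $s_i(x^i)\ge s_i(x^*)$. Let $p$ be the average of the $\rho$ points $v(x^i)$. Then $s_i(p)\ge s_i(v^*)/\rho\ge\varepsilon_0s_i(v^*)$ for each $i$, which proves the claim in this case.

Now let $j\ge1$. Take $p$ to be the centroid of $K_Y$, and put $u=p+\varepsilon_j(p-v^*)$. Fix an integral function $c$ that is constant along $L$. We first find a point
$$u'=p'+\varepsilon'(p'-v^*)\in P^{(j-1)}\quad\text{with}\quad p'\in K_Y,\quad\varepsilon'\ge\varepsilon_{j-1}/2,\quad c(u')\notin(0,1). \tag{6}$$

*Case 1: $c$ takes only the values 0 and 1 on $Y$.* The function $Hc(c-1)$ lies in $\mathcal U$ and vanishes on $Y_0$. By Lemma 3, it vanishes at $x^*$. Replacing $c$ by $1-c$ if necessary, we have $c(x^*)=1$. The set $Y'=\{x\in Y:c(x)=1\}$ is admissible of degree $k-j+1$, as witnessed by $Hc$. The induction hypothesis for $Y'$ gives a point $u'$ of the form (6) with $c(u')=1$.

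*Case 2: $c$ takes another value on $Y$.* Replacing $c$ by $1-c$ if necessary, we have $c(x)\ge2$ for some $x\in Y$. The induction hypothesis for $Y$ gives a point $\tilde u=\tilde p+\varepsilon_{j-1}(\tilde p-v^*)$ of $P^{(j-1)}$. If $c(\tilde u)\notin(0,1)$, take $u'=\tilde u$. Otherwise take $u'=(\tilde u+v(x))/2$. This has $c(u')>1$, and is of the form (6) with $\varepsilon'=\varepsilon_{j-1}/2$.

Put $\theta=1/(\rho+1)$. By the Minkowski–Radon property of the centroid, $p=\theta p'+(1-\theta)p''$ for some $p''\in K_Y$. With $\lambda=\varepsilon_j/\varepsilon'\le\theta/2$, we obtain
$$u=\lambda u'+\big((1+\varepsilon_j)\theta-\lambda-\varepsilon_j\big)p'+(1+\varepsilon_j)(1-\theta)p''.$$
The coefficients sum to 1, and they are nonnegative because $\varepsilon_j\le\theta/4$. So $u$ is a convex combination of $u'$ and points of $v(Y)$. All of these lie in $P^{(j-1)}$ and satisfy $c\le0$ or $c\ge1$. As $u$ does not depend on $c$, we have $u\in P^{(j)}$. The claim follows.

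Finally, apply the claim to $Y_0$ with $j=k$, representing $p$ by an actual convex combination of points of $v(Y_0)$. By (5), the value of $g_a$ at the resulting point of $P^{(k)}$ is at most $2m^2-2^{-\delta m}(mW/4)^2$. This is negative. □

The main result now follows.

**Theorem 1.** *There is a constant $c>0$ with the following property. For every linear formulation of $\mathrm{BQP}_n$ of size $r$, and every $k\ge0$, there is a nonnegative quadratic function $g$, with integer coefficients of $\mathcal O(n)$ bits, such that every tree proving $g\ge0$ with $k$ rounds has a number $S$ of leaves satisfying*
$$(k+1+\log S)\log r\ge cn .$$

**Proof.** The left-hand side is at least 1, so by decreasing $c$ we may assume that $n$ is large. Let $m=\lfloor n/q\rfloor$. Suppose that every $g_a$ has a proof with $k$ rounds and at most $S$ leaves, where $6(k+1+\log S)\log r\le\delta m$.

Lemma 1 gives sets $A,B\subseteq X$ of density at least $2^{-\delta m}$, and a box $Z$. The polyhedron $P=Q\cap Z$ contains $v(B)$, and can be written with $\rho=3r$ inequalities. For each $a\in A$, it is contained in the relaxation at a leaf of the tree for $g_a$. Hence $g_a\ge0$ on $P^{(k)}$. Since $4\rho+4\le r^5$, this contradicts Lemma 4. □

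## 5. Approximation and semidefinite formulations

The objectives in Section 4 have large coefficients. Being squares, they are also handled at the root by the standard semidefinite relaxation. We now show that, for branch-and-bound without rounds of cuts, neither feature is needed for a superpolynomial bound.

### 5.1. Flat rectangles

Let $m$ be large, $b=m^{48}$ and $n\ge mb$. Arrange $mb$ of the variables in $m$ blocks of length $b$, and set the others to zero. We now take $X=\{0,1\}^{m\times b}$. A vector $a\in[b]^m$ selects one variable in each block, giving $x_a=(x_{1,a_1},\dots,x_{m,a_m})$.

A *rectangle* is a set $R=A\times B\subseteq[b]^m\times X$. We write $\Pr(R)$ for its density, and put
$$\varphi_R(z)=\Pr\big[(a,x)\in R\mid x_a=z\big].$$
Call $R$ *flat*, with fixed set $I\subseteq[m]$ and pattern $\zeta\in\{0,1\}^I$, if
$$\varphi_R=2^{|I|}\Pr(R)\cdot C\cdot\Big(1+\sum_{\emptyset\ne J\subseteq[m]\setminus I}c_J\chi_J\Big),\qquad|c_J|\le m^{-10|J|}, \tag{7}$$
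where $C$ is the indicator of $z_I=\zeta$. Note that $\sum_J|c_J|\le2m^{-9}$.

Call a nonempty set $A$ *spread outside $I$* if its members agree on $I$ and, for each $J$ disjoint from $I$, no pattern on $J$ is shared by more than a fraction $b^{-|J|/2}$ of them. Lemmas 5 and 6 adapt the techniques of Göös, Pitassi and Watson [33] and of [19]. We include proofs in the form that we need.

**Lemma 5.**

*(a) A set $A\subseteq[b]^m$ of density $\alpha_0>0$ has a subset of density at least $\alpha_0^2$ that is spread outside a set $I$ with $b^{|I|/2}\le1/\alpha_0$.*

*(b) Suppose that $A$ is spread outside $I$, that $B$ has density at least $2^{-m^2}$, and that $(x_a)_I$ is constant on $A\times B$. Then $A\times B$ is flat.*

*(c) If $A$ and $B$ have density at least $2^{-t}$, where $t\le m$, then $A\times B$ contains a flat rectangle $R$ with $|I|\le t$ and $\Pr(R)\ge2^{-4t}$.*

**Proof.** (a) Take a maximal $I$ on which some pattern is shared by a fraction at least $b^{-|I|/2}$ of $A$, and keep the members with that pattern. By maximality, they are spread outside $I$. Their density lies between $\alpha_0b^{-|I|/2}$ and $b^{-|I|}$, which gives both bounds.

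(b) Equation (7) holds with $c_J$ equal to the mean of $\chi_J(x_a)$ over $A\times B$. Let $\eta$ be the density of $B$. By hypercontractivity [34], for any $\tau\ge2$ the squared Fourier coefficients of the indicator of $B$ on level $j$ sum to at most $(\tau-1)^j\eta^{2-2/\tau}$. With $\tau=2+2m^2$, this is at most $2\eta^2(1+2m^2)^j$.

Now $\eta c_J$ is a weighted average of distinct coefficients on level $|J|$, one for each pattern on $J$, with weights at most $b^{-|J|/2}$. The Cauchy–Schwarz inequality gives
$$|c_J|\le b^{-|J|/4}\sqrt2\,(1+2m^2)^{|J|/2}\le m^{-10|J|}.$$

(c) Apply (a), restrict $B$ to its most common pattern on the $|I|\le t$ selected variables, and apply (b). □

### 5.2. Approximating the maximum cut

Consider consistent distributions on the assignments to the sets of at most $2d$ of the variables $z_1,\dots,z_m$, where now $d$ is any integer with $2\le d\le m/2$. Define a linear functional $\tilde{\mathbb E}$ by letting $\tilde{\mathbb E}\chi_J$ be the mean of $\chi_J$ when $|J|\le2d$, and zero otherwise.

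**Lemma 6.** *Every rectangle $R$ satisfies $\tilde{\mathbb E}\varphi_R\ge-m^{-d}$.*

**Proof.** Let $R=A\times B$ and $\eta=m^{-5d}$. Using Lemma 5(a), remove spread subsets from $A$ until the remainder has density below $\eta$. Each subset has a fixed set $I$ with $|I|\le d$. For each subset, partition $B$ according to the values of the variables selected on $I$.

Discard the remainder of $A$, and the resulting rectangles whose second factor has density below $\eta$. The discarded pairs have total density at most $2^{d+1}\eta$. For any function $\psi$ we have $|\tilde{\mathbb E}\psi|\le m^{3d}\,\mathbb E|\psi|$. So the discarded pairs contribute at least $-m^{3d}2^{d+1}\eta\ge-m^{-d}/2$.

By Lemma 5(b), each remaining rectangle $R'$ is flat. In (7), the terms with $1\le|J|\le d$ satisfy $|\tilde{\mathbb E}[C\chi_J]|\le\tilde{\mathbb E}C$. Together with the leading term, they therefore make a nonnegative contribution. For $|J|>d$ we have $|\tilde{\mathbb E}[C\chi_J]|\le1$, since the Fourier coefficients of $C$ have absolute values summing to 1. Hence
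$$\tilde{\mathbb E}\varphi_{R'}\ge-2^d\Pr(R')\sum_{|J|>d}|c_J|\ge-2^dm^{-9d}\Pr(R').$$
Summing over the disjoint rectangles $R'$ completes the proof. □

**Theorem 2.** *For every $\varepsilon\in(0,\frac14)$ there is $c>0$ such that the following holds for all large $n$. For every linear formulation of $\mathrm{BQP}_n$ of size $r$, there is an unweighted graph on $n$ nodes, with edge set $E$, such that:*

- *no cut has more than $(\frac12+\varepsilon)|E|$ edges;*
- *every tree proving that no cut has more than $(1-\varepsilon)|E|$ edges has a number $S$ of leaves satisfying $(1+\log S)\log r\ge n^c$.*

**Proof.** Let $m_0=\lfloor n^{1/98}\rfloor$ and $m=m_0^2$. Apply Proposition 1 with $\varepsilon/3$, and put $d=\lfloor m_0^\mu/2\rfloor$. Let $H$ be the disjoint union of $m_0$ copies of the resulting graph. It has node set $[m]$, and its maximum cut contains at most a fraction $\frac12+\varepsilon$ of the edges. Let $f(z)$ be $1-\varepsilon$ minus the fraction of the edges of $H$ cut by $z$. Then $0\le f\le1$, and the Fourier coefficients of $f$ have absolute values summing to at most 1.

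For $a\in[b]^m$, place $H$ on the selected variables, leaving the other nodes isolated. The inequality to be proved for this graph is $f(x_a)\ge0$. Suppose that each of these inequalities has a tree with at most $S$ leaves, where $6(1+\log S)\log r\le d$.

By Lemmas 1 and 5(c), there is a flat rectangle $R=A\times B$ with $|I|\le d$ and $\Pr(R)\ge2^{-4d}$. There is also a polyhedron $P\supseteq v(B)$, with at most $3r$ inequalities, on which all the inequalities indexed by $A$ are valid.

By Farkas' lemma, the matrix that equals $f(x_a)$ on $R$ and zero elsewhere is a sum of $3r+1$ nonnegative matrices of rank at most one. Each of these has entries at most 1. It is therefore a product of a $[0,1]$-valued function of $a$ and a $[0,1]$-valued function of $x$, and hence a convex combination of indicators of rectangles. Conditioning on $x_a=z$ and applying Lemma 6, we get, for any $\tilde{\mathbb E}$ as above,
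$$\tilde{\mathbb E}[\varphi_Rf]\ge-(3r+1)m^{-d}\ge-2^{d+2}m^{-d}. \tag{8}$$

Now use the distributions of Proposition 1 independently on the copies in $H$, but overwrite $z_I$ with the pattern $\zeta$ of $R$. This affects at most $d=o(m_0)$ copies. Since $|I|+2\le2d$, we obtain
$$\tilde{\mathbb E}[Cf]=\tilde{\mathbb E}f\le-\varepsilon/2.$$
Also $|\tilde{\mathbb E}[Cf\chi_J]|\le1$ for every $J$. By (7),
$$\tilde{\mathbb E}[\varphi_Rf]\le2^{|I|}\Pr(R)\big(-\varepsilon/2+2m^{-9}\big)\le-2^{-4d}\varepsilon/4 .$$
This contradicts (8) for large $m$. Since $d=n^{\Omega(1)}$, the theorem follows. □

### 5.3. Semidefinite formulations

Leading exact algorithms for max-cut on dense graphs combine semidefinite bounds with branching [35]. Our last result applies to such bounds. The hard inequalities are switchings of the odd clique inequalities of [4].

**Theorem 3.** *There is a constant $c>0$ with the following property. For every semidefinite formulation of $\mathrm{BQP}_n$ of size $r$, there is a nonnegative quadratic function $g$ such that every tree proving $g\ge0$ has a number $S$ of leaves satisfying $(1+\log S)\log r\ge cn^{1/49}$.*

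**Proof.** We may assume that $n$ is large. Let $\ell$ be the largest odd integer with $(3\ell)^{49}\le n$, and put $m=3\ell$. For $a\in[b]^m$ and a *mask* $\omega\in\{0,1\}^m$, define
$$g_{a,\omega}(x)=\big((|x_a\oplus\omega|-m/2)^2-\tfrac14\big)/\ell^2,$$
where $\oplus$ is addition modulo 2. This is quadratic in $x$, and nonnegative because $m$ is odd. Suppose that each $g_{a,\omega}\ge0$ has a tree with at most $S$ leaves, where $6(1+\log S)\log r\le\ell$.

Apply Lemma 1, keep the most common mask $\omega^*$, and apply Lemma 5(c). We obtain a flat rectangle $R$ with $|I|\le\ell$ and $\Pr(R)\ge2^{-4\ell}$. The set $Q\cap Z$ is described by a matrix inequality of order at most $3r$. By Proposition 2, the matrix $(g_{a,\omega^*}(x))_{(a,x)\in R}$ has psd rank at most $3r+1$.

Call a triple $(a,\omega,x)$ *good* if $\omega=\omega^*$ and $(a,x)\in R$. Choose a set $I'\supseteq I$ of $2\ell$ blocks. Choose also a pattern $\zeta'$ on $I'$ that has exactly $\ell$ ones and equals $\zeta\oplus\omega^*_I$ on $I$. If $z$ agrees with $\zeta'$, then by (7) a uniformly random triple with $x_a\oplus\omega=z$ is good with probability
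$$2^{-m}\varphi_R(z\oplus\omega^*)\in\big[(1-2m^{-9})\eta,\ (1+2m^{-9})\eta\big], \tag{9}$$
where $\eta=2^{|I|-m}\Pr(R)\ge2^{-7\ell}$.

We next map each pair $(T,\xi)$, with $T=\{t_1<\dots<t_\ell\}\subseteq[b]$ and $\xi\in\{0,1\}^b$, to a random triple.

- In the $j$th block outside $I'$, start with the string $\xi$, the selected position $t_j$ and the mask bit 0.
- In each block $i\in I'$, start with the zero string, the selected position 1 and the mask bit $\zeta'_i$.
- In every block, independently, flip a uniformly random set of bits, and flip the mask bit if the selected bit is flipped. Then permute the positions uniformly at random, moving the selected position accordingly.

The last step preserves $z=x_a\oplus\omega$, and makes the triple uniform among those with that value of $z$. Here $z$ equals $\zeta'$ on $I'$ and $\xi_T$ elsewhere, so $g_{a,\omega}(x)=f_\ell(\xi_T)$.

Once the random choices are fixed, $(a,\omega)$ depends only on $T$, and $x$ depends only on $\xi$. Consider the matrix that equals $f_\ell(\xi_T)$ when the triple is good, and zero otherwise. It arises from the matrix on $R$ by repeating, deleting or zeroing rows and columns. So it has psd rank at most $3r+1$.

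Take $K=\lceil2bm^{18}/\eta^2\rceil\le2^{15\ell}$ independent samples of the random choices. There are at most $4^b$ pairs $(T,\xi)$. By Hoeffding's inequality and a union bound, there is an outcome in which, for every pair, the frequency of good triples is within $\eta m^{-9}$ of the probability (9). Let $M$ be the sum of the corresponding $K$ matrices, divided by $K\eta$. Then
$$|M(T,\xi)-f_\ell(\xi_T)|\le3m^{-9}f_\ell(\xi_T),\qquad\operatorname{rank}_{\rm psd}(M)\le K(3r+1)\le2^{17\ell}.$$
In particular, the entries of $M$ lie in $[0,1]$.

With $D$ as in Proposition 3 and $\varepsilon=1/(5\ell^2)$, it follows that $\mathbb E[D(\xi_T)M(T,\xi)]<-\varepsilon$. This also gives $\bar M\ge\varepsilon\ell^{-3/2}$. The left-hand side of the condition in Proposition 3 is thus $2^{\mathcal O(\ell)}$. Its right-hand side is at least $\ell^{\ell}$, because $b=(3\ell)^{48}$. So the condition holds for large $\ell$, and we have a contradiction. □

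## 6. Conclusion

Reformulation can shrink a branch-and-cut tree dramatically, but for zero–one quadratic programming and max-cut it cannot remove the superpolynomial worst case of variable branching. With any linear formulation of polynomial size, and $o(n/\log n)$ rounds of split cuts on each path, some instance needs $2^{\Omega(n/\log n)}$ leaves. Without rounds of cuts, $2^{n^{\Omega(1)}}$ leaves are needed for approximate bounds from compact linear formulations, and for exact bounds from compact semidefinite ones.

The restriction to branching on variables is milder than it may appear. Any integral function chosen in advance can be made into an integer variable by adding an equation. For example, disjunctions with at most $s$ nonzero coefficients, each of absolute value at most $M$, are covered on replacing $\log r$ by $\mathcal O(s\log(Mr))$. The theorems do not cover branching on arbitrary dense disjunctions chosen after seeing the objective. Nor do they cover formulations or symmetry reductions that depend on the objective.

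Three questions seem worth pursuing. The first is whether polynomial-size formulations need $2^{\Omega(n)}$ leaves, which would require avoiding the loss of a factor of order $r$ at each step of Lemma 1. The second is whether Theorems 2 and 3 remain true when rounds of split cuts are allowed. The third, and probably the hardest, is whether a superpolynomial bound holds for all compact formulations when arbitrary disjunctions may be used for branching.

## References

[1] A.N. Letchford, M.M. Sørensen, A new separation algorithm for the Boolean quadric and cut polytopes, Discrete Optim. 14 (2014) 61–71.

[2] M.W. Padberg, The Boolean quadric polytope: some characteristics, facets and relatives, Math. Program. 45 (1989) 139–172.

[3] R. Fortet, L'Algèbre de Boole et ses applications en recherche opérationnelle, Cah. Cent. Etud. Rech. Oper. 4 (1959) 5–36.

[4] F. Barahona, A.R. Mahjoub, On the cut polytope, Math. Program. 36 (1986) 157–173.

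[5] M.M. Deza, M. Laurent, Geometry of Cuts and Metrics, Springer, Berlin, 1997.

[6] W. Cook, R. Kannan, A. Schrijver, Chvátal closures for mixed integer programming problems, Math. Program. 47 (1990) 155–174.

[7] A. Caprara, M. Fischetti, $\{0,\frac12\}$-Chvátal–Gomory cuts, Math. Program. 74 (1996) 221–235.

[8] E. Balas, S. Ceria, G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs, Math. Program. 58 (1993) 295–324.

[9] M. Bodur, S. Dash, O. Günlük, Cutting planes from extended LP formulations, Math. Program. 161 (2017) 159–192.

[10] R.G. Jeroslow, Trivial integer programs unsolvable by branch-and-bound, Math. Program. 6 (1974) 105–109.

[11] V. Chvátal, Hard knapsack problems, Oper. Res. 28 (1980) 1402–1411.

[12] S. Dash, Exponential lower bounds on the lengths of some classes of branch-and-cut proofs, Math. Oper. Res. 30 (2005) 678–700.

[13] D. Dadush, S. Tiwari, On the complexity of branching proofs, in: Proc. CCC, 2020.

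[14] S.S. Dey, Y. Dubey, M. Molinaro, Lower bounds on the size of general branch-and-bound trees, Math. Program. 198 (2023) 539–559.

[15] M. Gläser, M.E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, in: Proc. SODA, 2024.

[16] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015), article 17.

[17] V. Kaibel, S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, Discrete Comput. Geom. 53 (2015) 397–401.

[18] S.O. Chan, J.R. Lee, P. Raghavendra, D. Steurer, Approximate constraint satisfaction requires large LP relaxations, J. ACM 63 (2016), article 34.

[19] P.K. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, in: Proc. STOC, 2017.

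[20] J.R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, in: Proc. STOC, 2015. Full version: arXiv:1411.6317.

[21] P.K. Kothari, A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300, 2026.

[22] A. Cevallos, S. Weltge, R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, in: Proc. SODA, 2018.

[23] J. Schade, M. Sinha, S. Weltge, Lower bounds on the complexity of mixed-integer programs for stable set and knapsack, arXiv:2308.16711, 2023.

[24] M. Charikar, K. Makarychev, Y. Makarychev, Integrality gaps for Sherali–Adams relaxations, in: Proc. STOC, 2009.

[25] H. Fawzi, J. Gouveia, P.A. Parrilo, R.Z. Robinson, R.R. Thomas, Positive semidefinite rank, Math. Program. 153 (2015) 133–177.

[26] A.N. Letchford, On disjunctive cuts for combinatorial optimization, J. Comb. Optim. 5 (2001) 299–315.

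[27] R. Impagliazzo, R. Williams, Communication complexity with synchronized clocks, in: Proc. CCC, 2010.

[28] M. Göös, P. Kamath, T. Pitassi, T. Watson, Query-to-communication lifting for $\mathrm P^{\mathrm{NP}}$, Comput. Complexity 28 (2019) 113–144.

[29] R.A. Proctor, Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property, SIAM J. Algebraic Discrete Methods 3 (1982) 275–280.

[30] E. Lubetzky, U. Stav, Nonlinear index coding outperforming the linear optimum, IEEE Trans. Inform. Theory 55 (2009) 3544–3551.

[31] S.F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals, Lifting with simple gadgets and applications to circuit and proof complexity, in: Proc. FOCS, 2020.

[32] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[33] M. Göös, T. Pitassi, T. Watson, Query-to-communication lifting for BPP, in: Proc. FOCS, 2017.

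[34] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[35] F. Rendl, G. Rinaldi, A. Wiegele, Solving max-cut to optimality by intersecting semidefinite and polyhedral relaxations, Math. Program. 121 (2010) 307–335.
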